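\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\title{Lower bounds over Boolean inputs for depth three threshold circuits with large weights.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The superlinear gate lower bound of Kane and Williams for depth three threshold circuits needs small weights at the output gate. We prove lower bounds in which the output gate and the bottom layer both have arbitrary real weights. For a polynomial time computable extension of the Andreev function on $O(n)$ bits, we show two main results.
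\begin{itemize}
\item If the middle layer has integer weights of magnitude $2^{o(n)}$, then an LTF-of-LTF-of-LTF circuit needs a superlinear number of gates. It needs $n^{1+\delta/2-o(1)}$ gates if these weights are at most $2^{n^{1-\delta}}$, for fixed $0<\delta<1$, and $\Omega(n^{3/2}/\log^2n)$ gates if they are polynomial. The middle gates may use ReLU or any other activation.
\item With no restriction on any weight, an LTF-of-LTF-of-LTF or LTF-of-ReLU-of-LTF circuit needs $\Omega(n^{5/3}/\log^{4/3}n)$ wires. To our knowledge, the best earlier exponent for unrestricted depth three threshold circuits and a function in $\mathsf P$ is $4/3$.
\end{itemize}
Both proofs use a random restriction to remove the bottom layer and sign-rank to handle the other two. Along the way we obtain the same gate bounds for threshold circuits in which the weight restriction is placed on the output gate instead of the middle layer.
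\end{abstract}

\section{Introduction}

A gate of a neural network applies an activation function to an affine form $\theta+\langle w,\xi\rangle$ of its inputs. A \emph{linear threshold function (LTF)} gate outputs $\one[\theta+\langle w,\xi\rangle\ge0]$, and a \emph{ReLU} gate outputs $\max\{0,\theta+\langle w,\xi\rangle\}$. Lower bounds for such networks over Boolean inputs face two obstacles: depth and large weights.

At depth two, exponential lower bounds are classical when the output gate has small weights \cite{HMPST,Nisan} or when the bottom gates do \cite{Forster,FKLMSS}. Kane and Williams \cite{KW} proved that the Andreev function needs $n^{3/2}/\mathrm{polylog}(n)$ gates at depth two with no weight restriction. Later work at this depth is surveyed in \cite[Section 1.3]{Tomar}.

Much less is known at depth three. Kane and Williams point to superlinear gate lower bounds at this depth as a necessary step towards lower bounds at every constant depth. They prove a bound of $n^{3/2}/\mathrm{polylog}(n)$ when the output is a majority gate. Li, Reichman, Williams and Wu \cite{LRWW} recently extended this to sigmoid networks with polynomial weights in the upper two layers and inverse polynomial separation. Both proofs find one middle gate that correlates with the target function, and this step uses the bound on the output weights.

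When the output weights are arbitrary, the superlinear bounds we know of for functions in $\mathsf P$ count wires. Impagliazzo, Paturi and Saks \cite{IPS} proved such bounds for parity at every constant depth. The improvement by Zhou and Li \cite{ZL} gives the exponent $4/3$ at depth three.

Our starting point is the work of Mukherjee and Basu \cite{MB}, who study ReLU circuits over Boolean inputs by two separate methods. Random restrictions of the Andreev function give them an almost linear bound for one hidden layer with arbitrary weights. Sign-rank gives them exponential bounds for deep circuits whose bottom weights are bounded integers inducing a common ordering of the cube. Thus the first method tolerates large weights at the bottom of a circuit, and the second tolerates them at the top.

We show that the two methods can be applied to the same circuit, one after the other. We replace each table entry of the Andreev function by a row of a Hadamard matrix. Given any layer of up to roughly $n^{3/2}$ LTF gates, we then find a large Hadamard submatrix on which every gate of the layer depends on the row alone or on the column alone. Such a layer does not affect a sign-rank argument.

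We use the following conventions. A \emph{depth three circuit} has a \emph{bottom} layer of LTF gates, a \emph{middle} layer, and an output gate. Unless stated otherwise, the output is an LTF gate with values $\pm1$. Wires may skip layers. A \emph{feature} is an input variable or a bottom gate, so features take values in $\{0,1\}$ and middle gates read features. A \emph{wire} is a nonzero weight. Weight restrictions never apply to biases. As in \cite{MB}, names such as LTF-of-ReLU-of-LTF list the layers from the output down. Logarithms are to base two.

\section{Statement and discussion of results}

\paragraph{The hard function.} Throughout the paper, $c>0$ is a sufficiently small absolute constant, $n$ is sufficiently large, and $k$ is an integer with
\[10\log n\le k\le cn.\]
Let $T$ be the largest power of two with $Tk\le n$, and put $K=k+\log T$ and $L=\lfloor n/K\rfloor$. Since $K\le2k$,
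\begin{equation}\label{eq:parameters}
\frac n2<Tk\le n,\qquad \frac n{4k}\le L\le\frac nk .
\end{equation}
In particular, the choice of $c$ lets us assume that $L$ exceeds any fixed constant.

\begin{definition}[\textbf{The Andreev function with inner products}]
The input of $F_{n,k}$ consists of a table $x=(x_t)_{t\in\{0,1\}^{\log T}}$ with entries $x_t\in\{0,1\}^k$, and a matrix $a\in\{0,1\}^{K\times L}$. Let $z\in\{0,1\}^K$ be the vector of row parities of $a$. Write $z=(t,y)$ with $t\in\{0,1\}^{\log T}$ and $y\in\{0,1\}^k$. Then
\[F_{n,k}(x,a)=(-1)^{\langle x_t,y\rangle}.\]
\end{definition}

This function has at most $2n$ input bits. Andreev's function \cite{Andreev} uses the row parities in the same way to address a table of single bits. By supplying $k$ in binary and padding $x$ and $a$ to $n$ bits each, we obtain one polynomial time computable function $F_n$ on $O(n)$ bits. Every $F_{n,k}$ is a restriction of $F_n$, so all our lower bounds hold for $F_n$.

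\paragraph{Counting gates.} Put
\[\mu(n,k)=n\cdot\frac{\sqrt{n/k}}{\log^{3/2}(n/k)}.\]

\begin{theorem}\label{thm:gates}
Let a depth three circuit with at most $2^{k/10}$ middle gates compute $F_{n,k}$. Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item The middle gates have integer weights of magnitude at most $2^{k/10}$. Their activations may be arbitrary functions $\R\to\R$.
\item The middle gates are LTF gates, and the output gate has integer weights of magnitude at most $2^{k/10}$.
\end{enumerate}
In either case all other weights may be arbitrary real numbers. Then the circuit has more than $c\,\mu(n,k)$ bottom gates.
\end{theorem}

Three choices of $k$ give the following bounds on the total number of gates needed for $F_n$.
\begin{center}
\begin{tabular}{lll}
\hline
Weights in the restricted layer & Choice of $k$ & Gates needed\\
\hline
$n^{O(1)}$ & $\Theta(\log n)$ & $\Omega(n^{3/2}/\log^2n)$\\
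$2^{n^{1-\delta}}$, for fixed $0<\delta<1$ & $\Theta(n^{1-\delta})$ & $\Omega(n^{1+\delta/2}/\log^{3/2}n)$\\
$2^{o(n)}$ & $o(n)$ & $\omega(n)$\\
\hline
\end{tabular}
\end{center}

Part (a) is the main case. We know of no earlier superlinear gate lower bound for a function in $\mathsf P$ against depth three circuits with an unrestricted output gate, even when both lower layers consist of majority gates. Part (b) is the setting of \cite{KW}, extended to all subexponential output weights. Together they show that a depth three threshold circuit for $F_n$ with $O(n)$ gates and integer weights must have weights of magnitude $2^{\Omega(n)}$ in \emph{both} upper layers.

One more layer makes the function easy: $F_{n,k}$ has a depth four threshold circuit with $O(n)$ gates and weights in $\{0,\pm1\}$. Also, $n$ bottom gates suffice at depth three if $2^{3k}$ middle gates are allowed. Both constructions are in Appendix~\ref{app:upper}.

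Since part (a) allows any activation, a middle gate can stand for a whole network. Suppose a network reads $N$ features only through integer weight vectors, with entries bounded by $W$, that are all nondecreasing along one ordering of $\{0,1\}^N$. This is the ordering condition of \cite{MB}. Let $w^*$ be the sum of a maximal linearly independent subset of these vectors. If $w^*$ takes equal values at two points of the cube, then so does each summand, and hence so does every one of the vectors. The network is therefore a function of $\langle w^*,\xi\rangle$, whatever its depth and size. So when $NW\le2^{k/10}$, part (a) covers an arbitrary threshold of $2^{k/10}$ such networks placed above a common unrestricted LTF layer.

\paragraph{Counting wires.} Our second result makes no assumption about the weights.

\begin{theorem}\label{thm:wires}
Let $k=\lceil(n\log n)^{1/3}\rceil$. Any depth three circuit for $F_{n,k}$ with LTF or ReLU middle gates, and with arbitrary real weights in all three layers, has $\Omega(n^{5/3}/\log^{4/3}n)$ wires.
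\end{theorem}

Parity cannot give this exponent. Computing the parities of $\sqrt n$ blocks and then their parity takes $O(n^{3/2})$ wires at depth three.

\paragraph{Other output gates.} Part (b) of Theorem~\ref{thm:gates} is a special case of the next statement. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

\begin{theorem}\label{thm:poly}
Let $h_1,\dots,h_s$ be $\{0,1\}$-valued LTF-of-LTF circuits with arbitrary weights and $m$ bottom gates in total. Let $P$ be a real polynomial of degree $r$ such that $F_{n,k}\cdot P(h_1,\dots,h_s)\ge1$ on all inputs. If $\|P\|_1(k+1)^r\le2^{0.4k}$, then $m>c\,\mu(n,k)$.
\end{theorem}

\begin{corollary}\label{cor:ac0}
Fix $d\ge1$. Suppose $F_n$ is computed by two layers of LTF gates with arbitrary weights, followed by a depth $d$ circuit of AND, OR and NOT gates. For large $n$, the total number of gates exceeds $n^{1+2^{-d-2}}$.
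\end{corollary}

Our last result is conditional. It uses the following statement about the Hadamard matrix $H=\big((-1)^{\langle\alpha,y\rangle}\big)_{\alpha,y\in\{0,1\}^k}$, where $\mathrm{nnz}$ counts nonzero entries:
\begin{equation}\label{eq:linear}
H=\sum_iU_iV_i^{\mathsf T}\ \text{ with }U_i,V_i\in\R^{2^k}
\quad\Longrightarrow\quad
\sum_i\sqrt{\mathrm{nnz}(U_i)\,\mathrm{nnz}(V_i)}\ge2^{k(1+\sqrt2)/2}.
\end{equation}
This is a case of \cite[Theorem A]{Tomar}. It is proved there assuming a theorem of an OpenAI preprint, called Hypothesis~F, and is used to obtain exponential lower bounds at depth two.

\begin{theorem}\label{thm:sum}
Assume \eqref{eq:linear}. Let a depth three circuit with arbitrary real weights have at most $2^{k/10}$ LTF or ReLU middle gates, and let its output be a weighted sum. If this sum equals $F_{n,k}$ on all inputs, then the circuit has more than $c\,\mu(n,k)$ bottom gates.
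\end{theorem}

No other result of this paper depends on \eqref{eq:linear}.

\paragraph{What remains open.} We do not prove a superlinear \emph{gate} lower bound for LTF-of-LTF-of-LTF circuits in which all three layers are unrestricted. Our proofs also need LTF gates in the bottom layer. A ReLU gate whose argument keeps its sign after a restriction can still pass on a linear function, and whether it does so may depend on the table $x$.

\medskip
The \emph{sign-rank} of a $\pm1$ matrix is the least rank of a real matrix with nonzero entries and the same signs. We use the following theorem.

\begin{theorem}[\textbf{Forster} \cite{Forster}]\label{thm:forster}
A matrix $M\in\{-1,1\}^{A\times B}$ has sign-rank at least $\sqrt{|A||B|}/\|M\|$, where $\|M\|$ is the spectral norm.
\end{theorem}

Since $\|H\|=2^{k/2}$, a submatrix $H[A,B]$ has sign-rank at least $\sqrt{|A||B|/2^k}$. This is at least $2^{0.45k}$ when $|A|,|B|\ge2^{0.95k}$.

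\section{Gate lower bounds with weight restrictions only on the middle layer (Proof of Theorem~\ref{thm:gates}(a))}

The main step is the following lemma.

\begin{lemma}\label{lem:rectangle}
Consider any bottom layer of $m\le c\,\mu(n,k)$ LTF gates on the inputs of $F_{n,k}$. There are sets $A,B\subseteq\{0,1\}^k$ of size at least $2^{0.95k}$, and an input $\iota(\alpha,y)$ for each $(\alpha,y)\in A\times B$, such that:
\begin{enumerate}[(i)]
\item $F_{n,k}(\iota(\alpha,y))=(-1)^{\langle\alpha,y\rangle}$;
\item for every feature, its value at $\iota(\alpha,y)$ is a function of $\alpha$ alone or a function of $y$ alone.
\end{enumerate}
\end{lemma}

We first deduce Theorem~\ref{thm:gates}(a). Suppose that $m\le c\,\mu(n,k)$, and regard each gate as a matrix indexed by $A\times B$. There are at most $m+2n\le n^2\le2^{0.2k}$ features. By (ii), a middle gate has the form $\phi(u(\alpha)+v(y))$, where $v$ collects the features that depend on $y$. The function $v$ takes integer values in an interval of length at most $2^{0.2k}\cdot2^{0.1k}$. So the matrix of the gate has at most $2^{0.3k}+1$ distinct columns, and this bounds its rank.

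Raising the output bias slightly, we may assume that the argument of the output gate is never zero. Its bias and its wires from features contribute a matrix of rank at most two. Whatever the output weights are, its argument therefore has rank at most
\[2^{0.1k}\big(2^{0.3k}+1\big)+2<2^{0.45k}.\]
By (i), it has the signs of $H[A,B]$. This contradicts Theorem~\ref{thm:forster}.

The rest of this section proves Lemma~\ref{lem:rectangle}. After a random restriction we fix only an approximate threshold for each surviving gate. This costs $O(\log L)$ bits of information about $x$ per gate, whereas the exact threshold could cost $K$ bits. The saving is what allows $k$ to be linear in $n$. The errors of the approximation are removed at the end.

\paragraph{Random restrictions.} A restriction $\rho$ chooses one column of $a$ uniformly at random, leaves it free, and fixes the other columns uniformly at random. It does not fix $x$. Given $\rho$, the free column and the parity vector $z$ determine each other, so we write inputs as $(x,z)$. Expressing the free bits as signs, a bottom gate becomes
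\[\one[u(x)+v(z)\ge0],\qquad v(z)=\sum_{i=1}^Kw_i(-1)^{z_i}.\]
Put $\sigma=(\sum_iw_i^2)^{1/2}$, and define
\[\tau=\sqrt{6\ln L},\qquad p=\frac{5(2\tau+1)}{\sqrt L}=O\Big(\sqrt{\tfrac{\log L}{L}}\Big).\]
The gate is \emph{live} at $(\rho,x)$ if $\sigma>0$ and $|u(x)|\le\tau\sigma$. An input variable is live if it lies in the free column.

\begin{claim}\label{cl:live}
For every fixed $x$, each feature is live with probability at most $p$ over $\rho$. A bottom gate of fan-in $f$ is also live with probability at most $f/L$.
\end{claim}

This is a Littlewood--Offord estimate of the kind used in \cite{KW}. Restriction lemmas that make a gate nearly constant appear in \cite{CSS,KKL}. We prove the form we need in Appendix~\ref{app:live}. We also use the standard rounding of a comparison to quantiles.

\begin{claim}\label{cl:round}
Let $g(x,z)=\one[u(x)+v(z)\ge0]$ on $X\times Z$, where $Z\subseteq\{0,1\}^K$ and $u,v$ are arbitrary real functions. One can label each $x\in X$ by some $q\in\{0,\dots,L^3\}$, and choose sets $J_q\subseteq Z$ with $|J_q|\le2^K/L^3$, so that all rows with label $q$ agree outside $J_q$.
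\end{claim}

\begin{proof}
Sort $Z$ by decreasing $v$. The ones in row $x$ form an initial segment, of length $\ell(x)$ say. Put $\beta=\lceil2^K/L^3\rceil$ and give $x$ the label $\lfloor\ell(x)/\beta\rfloor$. Rows with label $q$ can differ only in positions $q\beta+1,\dots,q\beta+\beta-1$.
\end{proof}

\paragraph{Separating the table from the parities.} The next lemma is shared by the gate bound and the wire bound. The numbers $\omega_e$ are needed only for the latter. Put
\[R=\frac{n}{10^4\log L}.\]

\begin{lemma}\label{lem:separate}
Consider $m$ bottom gates, each of positive fan-in, with $w$ incoming wires in total. Suppose that $\min\{pm,\,w/L\}\le R$. Assign a number $\omega_e\ge0$ to each feature $e$. Then there are a restriction $\rho$, a set $X$ of tables, a set $\Lambda$ of features, and a set $E(z)$ of bottom gates for each $z\in\{0,1\}^K$, with the following properties.
\begin{enumerate}[(i)]
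\item $|X|\ge2^{0.995Tk}$.
\item $\sum_{e\in\Lambda}\omega_e\le4p\sum_e\omega_e$.
\item The average of $|E(z)|$ over $z$ is at most $8k/L$.
\item Each feature $e$ has an associated function $e^*$, of $z$ alone if $e\in\Lambda$ and of $x$ alone otherwise. Under $\rho$, the feature agrees with $e^*$ at every $(x,z)$ with $x\in X$ and $e\notin E(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis implies $m\le nL$, because $p\ge1/L$ and $m\le w$.

Choose $x$ and $\rho$ independently and uniformly. By Claim~\ref{cl:live}, the expected number of live gates is at most $R$. The expected sum of $\omega_e$ over live features is at most $p\sum_e\omega_e$. By Markov's inequality, with probability at least $1/2$ neither quantity exceeds four times its bound. Fix $\rho$ for which this holds for at least half of the tables $x$.

For this $\rho$, apply Claim~\ref{cl:round} to every bottom gate. The \emph{record} of a table $x$ is the set of pairs $(g,q)$ such that the gate $g$ is live at $x$ and gives $x$ the label $q$. For the tables just selected, the record has at most $4R$ elements, from a universe of size $m(L^3+1)\le2nL^4$. As $L$ is large, the number of such records is at most
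\[\Big(\frac{2\mathrm e\,nL^4}{4R}\Big)^{4R}\le L^{20R}=2^{0.002n}\le2^{0.004Tk}.\]
Let $X$ be the largest class of selected tables with a common record. Then $|X|\ge2^{0.996Tk-1}$, which gives (i). All tables in $X$ have the same set $\Lambda$ of live features, and this set satisfies (ii).

A gate in $\Lambda$ has a single label $q$ on $X$. Put this gate in $E(z)$ when $z$ lies in its set $J_q$. For all other $z$, its value does not depend on $x\in X$.

Put a gate outside $\Lambda$ in $E(z)$ when $|v(z)|>\tau\sigma$. By Hoeffding's inequality this happens for at most a fraction $2\mathrm e^{-\tau^2/2}=2/L^3$ of all $z$, and it never happens if $\sigma=0$. For all other $z$, the gate equals $\one[u(x)\ge0]$, since it is not live.

Input variables satisfy (iv) without exceptions, so (iv) holds. Finally, the average of $|E(z)|$ is at most $2m/L^3\le2n/L^2\le8k/L$, by \eqref{eq:parameters}.
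\end{proof}

\paragraph{Choosing an address.} For a set $X$ of tables, write $X_t=\{x_t:x\in X\}$.

\begin{claim}\label{cl:address}
If $|X|\ge2^{0.99Tk}$, then $|X_t|\ge2^{0.98k}$ for at least half of the addresses $t$.
\end{claim}

\begin{proof}
Otherwise $|X|\le\prod_t|X_t|<2^{Tk-0.02k\cdot T/2}=2^{0.99Tk}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rectangle}]
Gates of fan-in zero are constant and can be ignored. By \eqref{eq:parameters}, $pm=O(cn/\log L)$, so $pm\le R$ for small $c$. Apply Lemma~\ref{lem:separate} with all $\omega_e=0$.

By Markov's inequality, the average of $|E(t,y)|$ over $y$ exceeds $32k/L$ for at most a quarter of the addresses. By Claim~\ref{cl:address}, we can fix an address $t$ for which this average is at most $32k/L$ and $|X_t|\ge2^{0.98k}$. Put $A_0=X_t$. For each $\alpha\in A_0$ choose one table $x^\alpha\in X$ with $x^\alpha_t=\alpha$. Let $\iota(\alpha,y)$ be the input $(x^\alpha,(t,y))$ under $\rho$. This gives property (i).

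Put $r=64k/L$. At least half of the strings $y$ satisfy $|E(t,y)|\le r$. Since $m\le nL\le4kL^2$, the number of sets of at most $r$ gates is at most $(4\mathrm e\,kL^2/r)^r\le L^{3r}$. So there is a set $B_0$ of at least $2^{k-1}L^{-3r}$ strings on which $E(t,y)$ is one fixed set $E$ with $|E|\le r$. On $A_0\times B_0$, every feature outside $E$ satisfies property (ii).

We make the gates of $E$ constant, one at a time, by the usual halving argument for threshold gates (see \cite{ROS}). On the current rectangle, such a gate is $\one[u(\alpha)+v(y)\ge0]$. Let $u^*$ and $v^*$ be medians of $u$ and $v$. If $u^*+v^*\ge0$, keep the rows with $u\ge u^*$ and the columns with $v\ge v^*$. Otherwise keep those with $u\le u^*$ and $v\le v^*$. The gate becomes constant, and at least half of each side remains.

The final rectangle $A\times B$ satisfies (ii), and
\[|A|\ge2^{0.98k-r},\qquad |B|\ge2^{k-1-r(3\log L+1)}.\]
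Both are at least $2^{0.95k}$, because $r=64k/L$ and both $L$ and $k$ are large.
\end{proof}

\section{Wire lower bounds with no weight restrictions (Proof of Theorem~\ref{thm:wires})}

A middle gate that reads few live features has low rank, whatever its weights. If the circuit has few wires, then few middle gates read many live features. We can afford to round the thresholds of those gates too.

\begin{proof}
Suppose the circuit has $W\le\gamma n^{5/3}/\log^{4/3}n$ wires, where $\gamma>0$ is a small constant. After removing constant and unused gates, it has at most $W$ middle gates. For our choice of $k$,
\[L=\Theta\Big(\frac{n^{2/3}}{\log^{1/3}n}\Big),\qquad
p=\Theta\Big(\frac{\log^{2/3}n}{n^{1/3}}\Big),\qquad
R=\Theta\Big(\frac n{\log n}\Big).\]
Hence, for small enough $\gamma$,
\begin{equation}\label{eq:budget}
\frac WL\le R\qquad\text{and}\qquad\frac{16pW}{k}\le R.
\end{equation}
By the first inequality we may apply Lemma~\ref{lem:separate}. We take $\omega_e$ to be the number of wires from $e$ to the middle layer. Let $Z_0=\{z:E(z)=\emptyset\}$. Since $8k/L=o(1)$, this set contains a $1-o(1)$ fraction of $\{0,1\}^K$. On $X\times Z_0$, the features in $\Lambda$ depend only on $z$, and the others depend only on $x$. So the argument of each middle gate has the form $u(x)+v(z)$ there.

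Call a middle gate \emph{heavy} if it has more than $k/4$ wires from $\Lambda$, and \emph{light} otherwise. At most $4pW$ wires go from $\Lambda$ to the middle layer. By \eqref{eq:budget}, there are at most $R$ heavy gates.

For each heavy gate, apply Claim~\ref{cl:round} to $\one[u(x)+v(z)\ge0]$ on $X\times Z_0$. The number of possible tuples of labels is at most
\[(L^3+1)^R\le L^{4R}=2^{0.0004n}\le2^{0.005Tk}.\]
So some set $X'\subseteq X$ of size at least $2^{0.99Tk}$ has a single tuple of labels. Remove the corresponding sets $J_q$ from $Z_0$, and call the result $Z'$. This removes at most a fraction $R/L^3=o(1)$ of $\{0,1\}^K$.

We now bound the rank of each middle gate on $X'\times Z'$.
\begin{itemize}
\item A heavy LTF gate is a function $g(z)$, so it has rank at most one.
\item A heavy ReLU gate is $g(z)\,(u(x)+v(z))$, so it has rank at most two.
\item For a light gate, $v(z)$ is determined by at most $k/4$ Boolean features. The gate has at most $2^{k/4}$ distinct columns.
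\end{itemize}
As before, we may assume that the argument of the output gate is never zero. On $X'\times Z'$ it has rank at most $W2^{k/4}+2<2^{0.45k}$.

On the other hand, $B_t=\{y:(t,y)\in Z'\}$ has size at least $2^{k-1}$ for all but an $o(1)$ fraction of the addresses. By Claim~\ref{cl:address}, one of these addresses also has $|X'_t|\ge2^{0.98k}$. Choosing one table for each element of $X'_t$ exhibits $H[X'_t,B_t]$ as a submatrix of $F_{n,k}$ on $X'\times Z'$. This contradicts Theorem~\ref{thm:forster}.
\end{proof}

\section{Gate lower bounds with two unrestricted lower layers (Proofs of Theorems~\ref{thm:gates}(b), \ref{thm:poly} and \ref{thm:sum})}

A $0/1$ matrix is \emph{blocky} if its ones form rectangles $A_j\times B_j$, where the sets $A_j$ are pairwise disjoint and so are the sets $B_j$. An entrywise product of blocky matrices is blocky. The following decomposition is standard (compare \cite{HP,Tomar}).

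\begin{claim}\label{cl:blocky}
If $|B|\le2^k$, then a matrix $\one[u(\alpha)+v(y)\ge0]$ on $A\times B$ is a sum of $k+1$ blocky matrices.
\end{claim}

\begin{proof}
Sorting the columns writes the matrix as $\one[\pi(y)<\ell(\alpha)]$, with integers $0\le\pi(y),\ell(\alpha)\le2^k$. Write both with $k+1$ binary digits, and split the ones according to the most significant digit in which they differ. For a fixed digit, the common prefixes index the blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Suppose $m\le c\,\mu(n,k)$, and apply Lemma~\ref{lem:rectangle}. For a blocky matrix $Q$ on $A\times B$, the identity $\|H\|=2^{k/2}$ and the Cauchy--Schwarz inequality give
\[|\langle H[A,B],Q\rangle|\le2^{k/2}\sum_j\sqrt{|A_j||B_j|}\le2^{k/2}\sqrt{|A||B|}\le2^{-0.45k}|A||B|.\]
Each $h_i$ has the form in Claim~\ref{cl:blocky}. So a monomial of degree at most $r$ in the $h_i$ is a sum of at most $(k+1)^r$ blocky matrices. Summing $F_{n,k}\cdot P\ge1$ over $A\times B$ gives
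\[1\le\|P\|_1(k+1)^r\,2^{-0.45k}\le2^{-0.05k},\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gates}(b)]
Suppose $m\le c\,\mu(n,k)$. The output gate reads at most $2^{0.1k}+2^{0.2k}$ middle gates and features. Call them $h_i$. Each is an LTF-of-LTF circuit over the same bottom layer. Their weights satisfy $\sum_i|w_i|\le2^{0.3k+1}$, and we may take the bias $\theta$ to be an integer with $|\theta|\le\sum_i|w_i|+1$. Then $P=2(\theta+\sum_iw_ih_i)+1$ satisfies $F_{n,k}\cdot P\ge1$. It has degree at most one and $\|P\|_1\le2^{0.3k+4}$, contradicting Theorem~\ref{thm:poly}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ac0}]
Put $\varepsilon=2^{-d-2}$, and suppose there are at most $n^{1+\varepsilon}$ gates. The AND, OR and NOT part has $S=O(n^{1+\varepsilon})$ gates and inputs. Bun, Kothari and Thaler \cite{BKT} show that a depth $d$ circuit of this kind with $O(S)$ gates and inputs is approximated pointwise within $1/3$ by a polynomial of degree at most $S^{1-2^{-d}}\mathrm{polylog}(S)$. Here this degree is
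\[r\le n^{1-3\varepsilon-4\varepsilon^2}\mathrm{polylog}(n).\]
Shifting and scaling gives a multilinear polynomial $P$, bounded by $O(1)$ on the cube, with $F_n\cdot P\ge1$. By M\"obius inversion, its coefficients of degree $j$ are $O(2^j)$, so $\|P\|_1\le2^{O(r\log n)}$. Restrict $F_n$ to $k=\lceil n^{1-3\varepsilon}\rceil$. Theorem~\ref{thm:poly} applies and gives $\Omega(n^{1+3\varepsilon/2}/\log^{3/2}n)$ bottom gates, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Suppose $m\le c\,\mu(n,k)$, apply Lemma~\ref{lem:rectangle}, and let $s\le2^{0.1k}$ be the number of middle gates. Following \cite{HMRSS}, call a matrix \emph{spiky} if it is the entrywise product of a blocky matrix and a matrix of rank at most one. A ReLU middle gate equals $\one[u+v\ge0]\,u+\one[u+v\ge0]\,v$. By Claim~\ref{cl:blocky}, $H[A,B]$ is therefore a sum of at most $2(k+1)s+2$ spiky matrices.

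Put $q=\lceil k2^{0.05k}\rceil$. Some $q$ translates of $A$ cover $\mathbb F_2^k$, since $q$ random translates miss at most $2^k\mathrm e^{-k}<1$ points in expectation. The same holds for $B$. Translating $A$ and $B$ changes $H[A,B]$ only by multiplying rows and columns by signs. Partition the rows and the columns of $H$ into subsets of these translates. This writes $H$ as a sum of
\[q^2\big(2(k+1)s+2\big)=O(k^3)\,2^{0.2k}\]
spiky matrices. Each block of a spiky matrix is one term $U_iV_i^{\mathsf T}$. The blocks of one spiky matrix contribute at most $\sum_j\sqrt{|A_j||B_j|}\le2^k$ to the sum in \eqref{eq:linear}. The total is $O(k^3)2^{1.2k}$, which contradicts \eqref{eq:linear} because $(1+\sqrt2)/2>1.207$.
\end{proof}

\appendix

\section{Proof of Claim~\ref{cl:live}}\label{app:live}

An input variable is live with probability at most $1/L\le p$. A gate of fan-in $f$ has $\sigma>0$ for at most $f$ choices of the free column, which gives the bound $f/L$.

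It remains to prove the bound $p$ for a gate. With $x$ fixed, write its argument as
\[\theta+\sum_{j=1}^LS_j,\qquad S_j=\sum_{i=1}^Kw_{ij}(-1)^{a_{ij}},\qquad\sigma_j^2=\sum_{i=1}^Kw_{ij}^2.\]
Number the columns so that $\sigma_1\ge\dots\ge\sigma_L$. Condition on the free column being $j$, with $\sigma_j>0$. The gate is live exactly when $\sum_{l\ne j}S_l$ lies in a certain closed interval of length $2\tau\sigma_j$.

Let $N$ be the number of indices $l<j$ with $|S_l|\ge\sigma_j/2$. We have $\E S_l^2=\sigma_l^2$ and $\E S_l^4\le3\sigma_l^4$. By the Paley--Zygmund inequality, each $l<j$ is counted with probability at least $3/16$, independently of the others. Comparison with a binomial variable gives
\[\E\frac1{N+1}\le\frac{16}{3j}.\]

Now condition on all magnitudes $|S_l|$ with $l\ne j$, and on the signs of those not counted by $N$. The remaining $N$ signs are independent and uniform. Erd\H{o}s's theorem \cite{Erdos} states that a randomly signed sum of $N$ numbers of magnitude at least $\lambda$ lies in any half-open interval of length $2\lambda$ with probability at most
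\[\binom N{\lfloor N/2\rfloor}2^{-N}\le\frac1{\sqrt{N+1}}.\]
Our interval is covered by at most $2\tau+1$ half-open intervals of length $\sigma_j$. By Jensen's inequality, the gate is live with conditional probability at most $4(2\tau+1)/\sqrt{3j}$. Averaging over $j$ gives
\[\Prob[\text{the gate is live}]\le\frac{4(2\tau+1)}{\sqrt3\,L}\sum_{j=1}^L\frac1{\sqrt j}\le\frac{8(2\tau+1)}{\sqrt{3L}}\le p.\]

\section{Small circuits for $F_{n,k}$}\label{app:upper}

For an integer $0\le\nu\le N$,
\[\nu\bmod2=\sum_{j=1}^N(-1)^{j-1}\one[\nu\ge j].\]
So a bottom layer of $KL\le n$ LTF gates makes every row parity $z_i$ available as an alternating sum of gates. Any conjunction of literals in the $z_i$ and the input variables is then a single LTF gate in the next layer.

For depth four, use one gate for each pair $(t',i)$ to test that $t=t'$, that $y_i=1$, and that bit $i$ of $x_{t'}$ is $1$. These $Tk\le n$ gates sum to the integer $\langle x_t,y\rangle$. Another $k$ gates and the output gate compute its parity. The circuit has $O(n)$ gates and weights in $\{0,\pm1\}$.

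For depth three, use one middle gate for each $(t',y')\in\{0,1\}^K$ and each $1\le j\le k$. It tests that $z=(t',y')$ and $\langle x_{t'},y'\rangle\ge j$. This is an LTF gate with weights of magnitude at most $k$, since it can subtract $k$ for each coordinate in which $z$ differs from $(t',y')$. There are $k2^K\le2^{3k}$ such gates, and their sum with signs $(-1)^{j-1}$ is $\langle x_t,y\rangle\bmod2$.

\end{document}
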